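\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dv}{div}

\title{Zero-Shot Super-Resolution From a Fixed Mesh:\\
One Random Trajectory Identifies the Navier--Stokes Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

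\begin{document}
\maketitle

\begin{abstract}
Neural operators are often trained on a coarse mesh and evaluated on a fine one. Discretization invariance justifies this only in the limit in which the training mesh is itself refined. We show that no refinement in space is needed for the standard test problem, the two-dimensional Navier--Stokes equation with rough Gaussian initial data. For every viscosity, every smooth forcing and almost every initial condition, the vorticity recorded at one node during any time interval determines the entire initial field, the viscosity and the entire forcing, up to quarter-turns about that node. A second node removes this ambiguity unless the two nodes differ by a half-period. A single trajectory on a fixed mesh therefore identifies the continuum solution operator. The forcing need not be generic or known, and the flow need not be near an attractor. Without the nonlinear term the statement is false on every finite mesh. We deduce that neural operators can approximate and learn the solution operator to any accuracy from a spatial mesh that does not depend on the accuracy. The proof continues the recorded signal to nearly imaginary times, where the fine scales of the initial data travel around the torus as waves. It gives no useful rate of convergence.
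\end{abstract}

\section{Introduction}

A neural operator is defined on function spaces, but it only sees data on a mesh. Kovachki et al.\ (2023) connect the two through discretization invariance: as the mesh becomes dense, the discretized model converges to a continuum operator. Their experiments go further than this theory. For the Navier--Stokes equation they train on a $64\times64$ grid, with a stretch of the trajectory as input, and then evaluate on a $256\times256$ grid with no new training data. This is called \emph{zero-shot super-resolution}.

The experiment raises a question that refinement cannot answer. Do data on one fixed mesh determine the continuum operator, or does the mesh width set a floor on the error? We prove that, for this problem, there is no floor.

\subsection{Our Approach}

\paragraph{Identification.}
We treat the initial vorticity $w_0$, the viscosity $\nu$ and the forcing $g$ as unknown. Two of these are functions of two variables. The data are the values of the vorticity at a fixed node over a time interval. Theorem~\ref{thm:main} shows that, almost surely, these data determine $(\nu,g,w_0)$ up to the rotations that fix the node. Theorem~\ref{thm:mesh} characterizes the meshes on which identification is exact. They include every uniform $n\times n$ grid with $n\ge3$. The results cover the input measure, the forcing and all the viscosities used by Kovachki et al.\ (2023). Table~\ref{tab} compares them with earlier results on observing the equation.

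\paragraph{Neural Operators.}
Two consequences follow. One neural operator, reading only the time series at two nodes, reproduces the flow everywhere to any accuracy, even when the viscosity and forcing vary from sample to sample (Theorem~\ref{thm:approx}). Moreover, the continuum operator can be learned to any accuracy from finitely many inexact readings at those nodes (Theorem~\ref{thm:learn}).

\paragraph{Echoes in Imaginary Time.}
The recorded signal is analytic in time. We continue it into a region tangent to the imaginary axis at $t=0$. There viscosity acts as dispersion, and the high frequencies of $w_0$ travel along straight lines. Advection multiplies each wave by the exponential of the line integral of the velocity along its path. A wave that follows a closed geodesic passes the node repeatedly, and this echo can be detected in the autocorrelation of the signal.

At wavenumber $K$ the echo is weaker than the random fluctuations by a factor $K^{-1/2}$. There is about one independent sample per unit of $K$, and $\sum K^{-1}$ diverges. One realization therefore reveals the line integrals exactly. The forcing enters the amplification at the next order in $1/K$ and is recovered afterwards.

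\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
& Determining nodes & Delay embedding & This work\\ \hline
Sensors & number grows with & one generic & one or two\\
& the Grashof number & nonlinear functional & prescribed nodes\\ \hline
State recovered & as $t\to\infty$ & on the attractor & at all times, almost surely\\ \hline
Forcing & given & given and generic & any smooth, and recovered
\end{tabular}
\caption{Observation of the two-dimensional Navier--Stokes equation. The first two columns refer to Foias and Temam (1984) and Kalantarov et al.\ (2023).}
\label{tab}
\end{table}

\subsection{Background and Context}

\paragraph{Zero-shot super-resolution.}
Subedi and Tewari (2026) show that zero-shot super-resolution is impossible without structural assumptions, and give guarantees when the outputs are H\"older continuous. Regularity of this kind controls a function between nodes only up to a power of the mesh width. We use the structure of the equation instead.

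\paragraph{Memory and closure.}
Memory improves neural operators at low resolution (Buitrago Ruiz et al., 2025), and recurrent decoders reconstruct flows from very few sensors (Williams et al., 2024). The explanations offered concern linear equations, or take observability from point sensors as a hypothesis (Tong and Chen, 2026). In the other direction, Wang et al.\ (2024) argue that coarse variables do not determine their own evolution, even with history. Our results show that the quantifier matters. On every finite mesh there are distinct flows with the same history (Proposition~\ref{prop:sharp}), but the ambiguity disappears once a null set of initial conditions is removed.

\section{Learning Operators From a Fixed Mesh}

\subsection{Problem Setting}

On $\T^2=\R^2/\Z^2$ we consider
\begin{equation}\label{eq:ns}
\partial_t w+u\cdot\nabla w=\nu\Delta w+g,\qquad u=\nabla^\perp(-\Delta)^{-1}w,\qquad w(\cdot,0)=w_0 .
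\end{equation}
A \emph{triple} $(\nu,g,w_0)$ consists of $\nu>0$ and real mean-zero functions $g\in C^\infty(\T^2)$ and $w_0\in L^2(\T^2)$. The triples form a Polish space. We use the classical facts that \eqref{eq:ns} has a unique global solution, which is the limit of its Galerkin approximations, is smooth for $t>0$, and depends continuously on the triple (Constantin and Foias, 1988). Fix $T>0$ and let $D'=(0,1)^2\times(0,T)$. The solution operator is
\[
\G^\dagger_{\nu,g}:w_0\mapsto w|_{D'}\in L^2(D').
\]

\begin{assumption}\label{ass}
The measure $\mu$ is the law of a centered, stationary, real Gaussian field $w_0=\sum_{n\in\Z^2\setminus\{0\}}\hat w_0(n)e^{2\pi i n\cdot x}$ with
\[
\E|\hat w_0(n)|^2=c_0|n|^{-2\alpha}\bigl(1+O(|n|^{-1})\bigr)
\]
for some $c_0>0$ and $\alpha>2$.
\end{assumption}

This assumption is in force throughout. The covariance $7^{3/2}(-\Delta+49I)^{-5/2}$ of Kovachki et al.\ (2023), restricted to mean-zero functions, satisfies it with $\alpha=5/2$.

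\subsection{Discretization}

A \emph{mesh} is a finite nonempty set $X\subset\T^2$. Fix any times $0<T_0<T_1$. The \emph{record} of a triple on $X$ is
\[
Y=\bigl(w(x,t)\bigr)_{x\in X,\;t\in[T_0,T_1]}\in C([T_0,T_1];\R^X).
\]
We call $X$ \emph{asymmetric} if it contains nodes $x_0,x_1$ with $2(x_1-x_0)\notin\Z^2$. Every mesh with at least five nodes is asymmetric.

A \emph{quarter-turn about $x_0$} is a rotation $Q$ of $\T^2$ about $x_0$ through a multiple of $\pi/2$, the identity included. If $w$ is the solution for $(\nu,g,w_0)$, then $w\circ Q$ is the solution for $(\nu,g\circ Q,w_0\circ Q)$. These two triples have the same record at $x_0$.

\section{Identification Theory}

Subsection~\ref{sec:id} states the identification theorems and shows why their restrictions are needed. Subsection~\ref{sec:no} gives the consequences for neural operators. The supporting lemmas are in Appendices A--D and the theorems are proved in Appendices E and F.

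\subsection{Identification Theorems}\label{sec:id}

Our main result is that rotation is, almost surely, the only information lost at a single node.

\begin{theorem}\label{thm:main}
Let $x_0\in\T^2$. There is a Borel set $\cE$ of triples with the following properties.
\begin{enumerate}
\item For every $\nu>0$ and every smooth mean-zero $g$, we have $(\nu,g,w_0)\in\cE$ for $\mu$-almost every $w_0$.
\item Two triples $(\nu,g,w_0)$ and $(\nu',g',w_0')$ in $\cE$ have the same record at $x_0$ if and only if
\[
\nu=\nu',\qquad g=g'\circ Q,\qquad w_0=w_0'\circ Q
\]
for some quarter-turn $Q$ about $x_0$.
\end{enumerate}
\end{theorem}

The proof has three parts. First we extend the solution to the complex times $K^{-2}+is/K$, with $s$ bounded and $K$ large, and filter the record at temporal frequency $K^2$. Next we show that the filtered record is an explicit Gaussian sum, up to a relative error smaller than $K^{-1/2}$. This precision is needed because the echo has that size. Finally we average products of filtered records over $K$. The limits give $\nu$, $w_0$ and $g$, in that order.

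\begin{theorem}\label{thm:mesh}
If $X$ is asymmetric, there is a Borel map $\mathcal D$ from records to triples such that, for every $\nu$ and $g$,
\[
\mathcal D(Y)=(\nu,g,w_0)\qquad\text{for $\mu$-almost every }w_0 .
\]
If $X$ is not asymmetric, no such map exists, even for fixed $\nu$ and $g=0$.
\end{theorem}

In particular, one record on an asymmetric mesh determines $\G^\dagger_{\nu,g}$ on all inputs. Both the nonlinearity and the exceptional null set are necessary.

\begin{proposition}\label{prop:sharp}
Let $X$ be any mesh and let $\nu>0$.
\begin{enumerate}
\item Delete the term $u\cdot\nabla w$ from \eqref{eq:ns}. Then the record is not an injective function of $w_0$ on any set of full $\mu$-measure. Moreover, there are two distinct forcings that give the same record for every $w_0$.
\item For \eqref{eq:ns} with $g=0$, there is a smooth $w_0\ne0$ whose record is zero.
\end{enumerate}
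\end{proposition}

\subsection{Approximation and Learning Theorems}\label{sec:no}

By a neural operator we mean a composition of affine integral layers and ReLU activations, with kernels and biases given by neural networks, as in Kovachki et al.\ (2023). We use the following case of their Theorem 13. If $D$ is a bounded Lipschitz domain and $\varrho$ is a probability measure on $L^2(D)$, then neural operators are dense in $L^2_\varrho(L^2(D);L^2(D'))$. We regard a record as an element of $L^2(0,1)$ by placing its components end to end.

\begin{theorem}\label{thm:approx}
Let $X$ be asymmetric. Let $(\nu,g)$ have any law with $\E\|g\|_{L^\infty}^2<\infty$, and let $w_0\sim\mu$ be independent of $(\nu,g)$. For every $\epsilon>0$ there is a neural operator $\G$ such that
\[
\E\,\|\G(Y)-\G^\dagger_{\nu,g}(w_0)\|_{L^2(D')}^2<\epsilon .
\]
The same $\G$ satisfies this bound when $Y$ is replaced by its piecewise linear interpolant on any sufficiently fine time grid.
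\end{theorem}

In the next theorem the learner never sees a value of any function away from $X$. Its error is nevertheless measured in the continuum.

\begin{theorem}\label{thm:learn}
Let $X$ be asymmetric, let $\Theta$ be a compact set of pairs $(\nu,g)$ in $(0,\infty)\times C^\infty(\T^2)$, and let $\epsilon>0$. There are integers $n,m$, a tolerance $\epsilon'>0$ and a learning rule with the following property. Let $(\nu,g)\in\Theta$. The rule receives $n$ trajectories with independent initial data drawn from $\mu$. Each is read on $X$ at $m$ equispaced times in $[T_0,T_1]$, with arbitrary errors of size at most $\epsilon'$. With probability at least $1-\epsilon$, the rule returns a neural operator $\G$ with
\[
\|\G-\G^\dagger_{\nu,g}\|_{L^2_\mu(L^2(\T^2);L^2(D'))}\le\epsilon .
\]
\end{theorem}

\section{Literature Review}

\paragraph{Determining Nodes and Delay Embeddings.}
Foias and Temam (1984) proved that a sufficiently dense finite set of nodes determines the long-time behavior of a flow. Jones and Titi (1993) bounded the number of nodes by a multiple of the Grashof number. Friz and Robinson (2001) and Kukavica and Robinson (2004) separate the points of the attractor by a number of point values comparable to its dimension. Kalantarov et al.\ (2023) show that one generic polynomial functional is determining for generic forcing. These are the closest results that we know. They rest on the finite dimensionality of the long-time dynamics, which plays no role here.

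\paragraph{Inverse Problems.}
Nickl and Titi (2024) prove posterior consistency for the initial condition, with observations that become dense in space. Martinez (2024) reconstructs forces from sufficiently many Fourier modes. That nonlinearity can help in an inverse problem was shown by Kurylev et al.\ (2018). Salo and Tzou (2023) use it with measurements at one point, for controlled inputs. Our input is a single realization that is neither controlled nor observed.

\paragraph{Origins of the Techniques.}
The recovery of propagation paths from correlations of noise is the principle of passive imaging (Lobkis and Weaver, 2001; Colin de Verdi\`ere, 2009). Averaging one realization over frequency appears in Lassas et al.\ (2008). Complex time for Navier--Stokes goes back to Foias and Temam (1979), and we use Fourier majorants as in Mattingly and Sinai (1999). The amplification of Schr\"odinger waves by a first-order term is classical (Mizohata, 1985). Propagating random high frequencies through an independent low-frequency solution is an idea of Bringmann (2021) and Deng et al.\ (2024). We combine these ideas to carry out passive imaging for a dissipative nonlinear equation, in which one random field is both the illumination and the medium.

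\section{Conclusions}

For the two-dimensional Navier--Stokes equation with rough Gaussian data, a time series on a fixed asymmetric mesh almost surely determines both the state and the equation. The spatial resolution of the data therefore sets no floor on the error of operator learning.

The result concerns information, and it does not supply a practical algorithm. Analytic continuation is very unstable, and our averages converge only at the rate $(\log K)^{-1/2}$. We give no bounds on $n$, $m$ or $\epsilon'$ in Theorem~\ref{thm:learn}. We also do not claim that trained networks use this mechanism.

\subsection{Future Directions}

The main open question is quantitative: how does the required precision of the readings depend on the number of nodes? The proof also needs a power-law spectrum, so analytic initial data require another idea. In three dimensions the echo should have relative size $K^{-1}$, which is square summable, so this argument is not expected to extend.

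\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
B. Bringmann. Almost sure local well-posedness for a derivative nonlinear wave equation. \emph{Int. Math. Res. Not.}, 2021.

R. Buitrago Ruiz, T. Marwah, A. Gu and A. Risteski. On the benefits of memory for modeling time-dependent PDEs. \emph{ICLR}, 2025. arXiv:2409.02313.

Y. Colin de Verdi\`ere. Semiclassical analysis and passive imaging. \emph{Nonlinearity} 22, 2009.

P. Constantin and C. Foias. \emph{Navier--Stokes Equations}. University of Chicago Press, 1988.

Y. Deng, A. Nahmod and H. Yue. Invariant Gibbs measures and global strong solutions for nonlinear Schr\"odinger equations in dimension two. \emph{Ann. of Math.} 200, 2024.

C. Foias and R. Temam. Some analytic and geometric properties of the solutions of the evolution Navier--Stokes equations. \emph{J. Math. Pures Appl.} 58, 1979.

C. Foias and R. Temam. Determination of the solutions of the Navier--Stokes equations by a set of nodal values. \emph{Math. Comp.} 43, 1984.

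P. Friz and J. Robinson. Parametrising the attractor of the two-dimensional Navier--Stokes equations with a finite number of nodal values. \emph{Physica D} 148, 2001.

D. Jones and E. Titi. Upper bounds on the number of determining modes, nodes, and volume elements for the Navier--Stokes equations. \emph{Indiana Univ. Math. J.} 42, 1993.

V. Kalantarov, A. Kostianko and S. Zelik. Determining functionals and finite-dimensional reduction for dissipative PDEs revisited. \emph{J. Differential Equations} 345, 2023. arXiv:2111.04125.

A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2108.08481.

I. Kukavica and J. Robinson. Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem. \emph{Physica D} 196, 2004.

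Y. Kurylev, M. Lassas and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.} 212, 2018.

M. Lassas, L. P\"aiv\"arinta and E. Saksman. Inverse scattering problem for a two dimensional random potential. \emph{Comm. Math. Phys.} 279, 2008.

O. Lobkis and R. Weaver. On the emergence of the Green's function in the correlations of a diffuse field. \emph{J. Acoust. Soc. Am.} 110, 2001.

V. Martinez. On the reconstruction of unknown driving forces from low-mode observations in the 2D Navier--Stokes equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 2024.

J. Mattingly and Ya. Sinai. An elementary proof of the existence and uniqueness theorem for the Navier--Stokes equations. \emph{Commun. Contemp. Math.} 1, 1999.

S. Mizohata. \emph{On the Cauchy Problem}. Academic Press, 1985.

R. Nickl and E. Titi. On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier--Stokes equations. \emph{Ann. Statist.} 52, 2024.

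M. Salo and L. Tzou. Inverse problems for semilinear elliptic PDE with measurements at a single point. \emph{Proc. Amer. Math. Soc.} 151, 2023.

U. Subedi and A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.

Y. Tong and P. Chen. From sparse sensors to continuous fields: STRIDE for spatiotemporal reconstruction. arXiv:2602.04201, 2026.

C. Wang, B. Bonev, J. Berner, Z. Li, D. Zhou, J. Wang, T. Kurth, H. J. Bae and A. Anandkumar. Coarse graining with neural operators for simulating chaotic systems. arXiv:2408.05177, 2024.

J. Williams, O. Zahn and J. N. Kutz. Sensing with shallow recurrent decoder networks. \emph{Proc. R. Soc. A} 480, 2024. arXiv:2301.12011.
\par}

\section*{Appendix A}

We fix the notation for Appendices B--E.

\paragraph{Normalization.}
Since $\mu$ is stationary, we take $x_0=0$. We replace $x$ by $x/\sqrt\nu$. This leaves time and the values of $w$ unchanged, and hence also the record. The viscosity becomes $1$, the torus becomes $\R^2/L\Z^2$ with $L=\nu^{-1/2}$, and the frequencies $k$ lie in $\Gamma=(2\pi/L)\Z^2$. The variances are
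\[
c_k=\E|\hat w_0(k)|^2=c|k|^{-2\alpha}\bigl(1+O(|k|^{-1})\bigr)\quad(k\neq0),\qquad c=c_0(4\pi^2\nu)^\alpha .
\]
Dividing $c$ by the covolume of $\Gamma$ gives
\begin{equation}\label{eq:cnu}
c_*=c_0(4\pi^2\nu)^{\alpha-1}.
\end{equation}
Let $u_0$ be the initial velocity and let $f=\nabla^\perp(-\Delta)^{-1}g$. For $s\in\R$ and a unit vector $\theta$, set
\begin{equation}\label{eq:IJ}
I(s,\theta)=\int_0^s\theta\cdot u_0(-2\sigma\theta)\,d\sigma,\qquad
J(s,\theta)=\int_0^s(s-\sigma)\,\theta\cdot f(-2\sigma\theta)\,d\sigma .
\end{equation}
We write $\br{k}=1+|k|$. The symbol $\|r\|_p$ denotes the $\ell^p$ norm of the Fourier coefficients of $r$. We often use that the annulus $n\le|k|<n+1$ contains $O(n+1)$ points of $\Gamma$.

\paragraph{Parameters.}
Put
\[
\gamma=\tfrac12\min\{\alpha-2,1\},\qquad\delta=\frac{\gamma}{100\alpha},\qquad\beta=\alpha-\delta>2+\gamma .
\]
Let $\Omega_B=\{w_0:|\hat w_0(k)|\le B\br{k}^{-\beta}\text{ for all }k\}$. By the Borel--Cantelli lemma, $\bigcup_B\Omega_B$ has full measure. Throughout, $N$ is large and
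\[
\Lambda=N^{1-\delta},\qquad N\le K\le N^{1+\delta},\qquad\text{so that}\quad(K/\Lambda)^\alpha\le N^{\gamma/50}.
\]
Let $u_\flat$ be the part of $u_0$ with $|k|\le N^{1/2}$, and let $I_\flat$ be $I$ with $u_\flat$ in place of $u_0$. On $\Omega_B$ the sum $\sum\br{k}^{1+\gamma}|\hat u_0(k)|$ is bounded, so $u_\flat$ is bounded in $C^1$.

Test functions $h$ are real and belong to $C_c^\infty(-S,S)$. The constants in $\lesssim$, and the lower bound on $N$, may depend on $\mu,\nu,g,B,S$, on the test functions and on the length $\ell$ of Appendix D. They do not depend on $N$, $K$, $w_0\in\Omega_B$ or the parameter $\zeta$ below.

\paragraph{The Filter.}
Define
\[
t_K(s)=K^{-2}+is/K,\qquad \cT_K=\{\rho\,t_K(s):0<\rho<2,\ |s|<S\}.
\]
On the triangle $\cT_K$ we have $|t|\lesssim K^{-1}$ and $(\Im t)^2\le2S^2\Re t$. Set
\[
W(k)=1+|k|/K,\qquad d_k=|k|-K,\qquad\omega_k=(|k|^2-K^2)/K=d_kW(k).
\]
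Then $\br{\omega_k}\gtrsim\br{d_k}W(k)$, and so $\sum_k\br{\omega_k}^{-2}\lesssim K$. We also use $W$ as a Fourier multiplier. The filter is
\[
Z_K[r]=\sum_k\int h(s)\,e^{K^2t_K(s)}\,\hat r(k,t_K(s))\,ds .
\]
When $\|r\|_1$ is bounded, this equals $\int h(s)e^{K^2t_K(s)}r(0,t_K(s))\,ds$. It then depends only on the values of $r$ at the node.

\section*{Appendix B}

In this appendix we extend the solution to $\cT_K$. We start with two linear estimates, one along rays from the origin and one along the vertical segment.

\begin{lemma}\label{lem:lin}
\begin{enumerate}
\item Let $\|\cdot\|$ be a weighted $\ell^p$ norm on Fourier coefficients and let $z=t_K(s)$. Suppose that $r(\rho)$ is bounded in this norm on $[0,\rho_0]$, where $\rho_0\le2$, and that
\[
\partial_\rho r=z\Delta r+H,\qquad\|W^{-1}H\|\le C\|r\|+b .
\]
Then $\|r\|\le C'(\|r(0)\|+b)$, where $C'$ depends only on $C$.
\item Suppose that $\partial_sr=(i/K)\Delta r+H$ along $t=t_K(s)$. Then
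\[
|Z_K[r]|\lesssim\sup_{|s|<S}\sum_k\frac{|\hat r(k)|+|\hat H(k)|}{\br{\omega_k}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\rho\le2$ we have $W(k)|e^{-\rho z|k|^2}|=W(k)e^{-\rho|k|^2/K^2}\le3\rho^{-1/2}$. Duhamel's formula gives
\[
\|r(\rho)\|\le\|r(0)\|+3\int_0^\rho(\rho-\rho')^{-1/2}\bigl(C\|r(\rho')\|+b\bigr)\,d\rho' .
\]
Iterating once and applying Gronwall's inequality proves part 1.

For part 2, the function $\phi(s)=e^{iKs}\hat r(k,t_K(s))$ satisfies $\phi'=-i\omega_k\phi+e^{iKs}\hat H(k)$. Hence $i\omega_k\int h\phi=\int h'\phi+\int he^{iKs}\hat H(k)$. Use this identity when $|\omega_k|\ge1$ and the trivial bound otherwise.
\end{proof}

The estimate in part 1 also shows that, when $H$ is an affine function of $r$ with the stated bound, the Duhamel iteration converges to the unique solution bounded in $\|\cdot\|$. Note that $|z||k|\lesssim W(k)$, so $zW^{-1}\dv$ is bounded in all these norms.

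We next multiply the forcing by a complex parameter $\zeta$. Cauchy's formula in $\zeta$ will later isolate its effect.

\begin{lemma}\label{lem:exist}
Let $w_0\in\Omega_B$ and $|\zeta|<\Lambda$. The equation with forcing $\zeta g$ has a unique solution $w^\zeta$ on $\cT_K$ with $\|w^\zeta\|_1$ bounded. It is holomorphic in $(t,\zeta)$, and
\begin{gather}
|\hat w^\zeta(k,t)|\lesssim\br{k}^{-\beta},\label{eq:maj}\\
\|u^\zeta(t)-u_\flat-i\zeta(\Im t)f\|_1\lesssim N^{-(1+\gamma)/2}.\label{eq:freeze}
\end{gather}
If $\hat w_0(k)=0$ for $|k|>\Lambda$, then also $\|\partial_t^nw^\zeta\|_1\lesssim_n\Lambda^{2n}$ for every $n$.
\end{lemma}

\begin{proof}
We first bound the Galerkin approximations along rays. They solve polynomial differential equations, so they are holomorphic in $(t,\zeta)$ as long as they stay bounded.

Since $|t\zeta|\lesssim1$, there is a constant $U_0\ge\|u_0\|_1+|t\zeta|\|f\|_1$. Suppose that $\|u\|_1\le U_0+1$ on an initial part of a ray. Lemma~\ref{lem:lin}, with $H=z(\zeta g-\dv(uw))$, gives $\|w\|_1\lesssim1$ there. The multiplier $\nabla^\perp(-\Delta)^{-1}\dv$ is bounded. Duhamel's formula for the velocity therefore gives
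\begin{equation}\label{eq:duh}
\Bigl\|u(t)-e^{t\Delta}u_0-\zeta\int_0^te^{t'\Delta}f\,dt'\Bigr\|_1\lesssim|t|\lesssim K^{-1}.
\end{equation}
Thus $\|u\|_1\le U_0+\frac12$ for large $N$. By continuity the bounds hold on the whole ray.

Now let $\|r\|$ be either $\sup_k\br{k}^\beta|\hat r(k)|$ or $\sum_k(1+|k|/\Lambda)^n|\hat r(k)|$. In both cases
\[
\|uw\|\lesssim\|u\|_1\|w\|+\|u\|\|w\|_1\lesssim\|w\|.
\]
Lemma~\ref{lem:lin} gives $\|w\|\lesssim\|w_0\|+1$. The first norm yields \eqref{eq:maj}. Montel's theorem and dominated convergence let us pass to the limit in the Galerkin equations. Uniqueness follows from Lemma~\ref{lem:lin} applied to a difference of solutions.

For band-limited $w_0$, the second family of norms is bounded for every $n$. These norms are submultiplicative, and $\Lambda^{-1}\nabla$ costs one unit of $n$. Differentiating the equation repeatedly gives the bound on $\partial_t^nw$.

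Finally,
\[
\|e^{t\Delta}u_0-u_\flat\|_1\le|t|\sum_{|k|\le\sqrt N}|k|^2|\hat u_0(k)|+\sum_{|k|>\sqrt N}|\hat u_0(k)|\lesssim N^{-(1+\gamma)/2}.
\]
The forcing term in \eqref{eq:duh} differs from $i\zeta(\Im t)f$ by $O(|\zeta|(|t|^2+\Re t))=O(K^{-1})$. This proves \eqref{eq:freeze}.
\end{proof}

For real $t$, the function $w^1$ is the solution of \eqref{eq:ns}, and $w^0$ is the unforced solution with the same initial data. Restarting the lemma at positive times shows that $t\mapsto w(x,t)$ is real analytic on $(0,\infty)$. It is continuous at $t=0$ by \eqref{eq:maj}. Hence, for $w_0\in\bigcup_B\Omega_B$,
\begin{equation}\label{eq:known}
\text{the record at $0$ determines $w_0(0)$, and $Z_K[w^1]$ for every $h$ and all large $K$.}
\end{equation}

\section*{Appendix C}

Here we compute the filtered record. Call $b(s,\theta)$ an \emph{amplitude} if it is supported in $|s|\le S$, bounded in $C^2$ as a function of $s$, and Lipschitz in $\theta$, all with constants $\lesssim1$. On $\Omega_B$, both $he^{I_\flat}$ and $hJe^{I_\flat}$ are amplitudes. Put $\hat b(\omega,\theta)=\int b(s,\theta)e^{-is\omega}ds$ and
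\[
\cZ_K[b]=\sum_{|k|>\Lambda}\hat w_0(k)\,\hat b\bigl(2d_k,k/|k|\bigr).
\]
We have $|\hat b(\omega,\theta)|\lesssim\br{\omega}^{-2}$. If $\Lambda<|k|<K/2$, then $(K/|k|)^\alpha\lesssim\br{d_k}^{1/2}$. Hence, for $|k|>\Lambda$,
\begin{equation}\label{eq:size}
c_k^{1/2}|\hat b(2d_k,\theta)|\lesssim K^{-\alpha}\br{d_k}^{-3/2},\qquad\text{and so}\quad\E|\cZ_K[b]|^2\lesssim K^{1-2\alpha}.
\end{equation}
If $b$ depends on the modes $|k|\le\Lambda$, the last bound holds conditionally on those modes. For a random variable $\xi$ we write $\|\xi\|_B=(\E\,1_{\Omega_B}|\xi|^2)^{1/2}$.

\begin{proposition}\label{prop:asym}
We have
\begin{align}
\bigl\|Z_K[w^1]-\cZ_K[he^{I_\flat}]\bigr\|_B&\lesssim K^{-\alpha}N^{-\gamma/4},\label{eq:as1}\\
\bigl\|KZ_K[w^1-w^0]-i\cZ_K[hJe^{I_\flat}]\bigr\|_B&\lesssim K^{1/2-\alpha}N^{-1/4}.\label{eq:as2}
\end{align}
\end{proposition}

\begin{proof}
For $|\zeta|<\Lambda<|k|$, let
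\[
A_k(s)=\exp\Bigl(I_\flat+\frac{i\zeta}{|k|}J\Bigr)\bigl(s,k/|k|\bigr),\qquad F_k=\int h(s)A_k(s)e^{-2isd_k}\,ds .
\]
Steps 1--4 show that, uniformly in $\zeta$,
\begin{equation}\label{eq:unif}
\Bigl\|Z_K[w^\zeta]-\sum_{|k|>\Lambda}\hat w_0(k)F_k\Bigr\|_B\lesssim K^{-\alpha}N^{-\gamma/4}.
\end{equation}

\medskip\noindent\emph{Step 1: splitting.}
Write $w_0=w_0^\lo+w_0^\hi$, where $w_0^\lo$ contains the modes $|k|\le\Lambda$. These two fields are independent. Let $w=w^\zeta$. Let $w^\lo$ be the solution with data $w_0^\lo$ and forcing $\zeta g$, and let $u^\lo$ be its velocity. The difference $V=w-w^\lo$, with velocity $u_V$, solves
\[
\partial_tV=\Delta V-u^\lo\cdot\nabla V-u_V\cdot\nabla w,\qquad V(0)=w_0^\hi .
\]
We split $V=v+R$, where
\begin{align*}
\partial_tv&=\Delta v-u^\lo\cdot\nabla v,&v(0)&=w_0^\hi,\\
\partial_tR&=\Delta R-u^\lo\cdot\nabla R-u_V\cdot\nabla w,&R(0)&=0 .
\end{align*}
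These linear equations are solved by Duhamel iteration, so their solutions have Fourier coefficients holomorphic on $\cT_K$.

By Lemma~\ref{lem:exist} and $n$ integrations by parts in $s$,
\[
|Z_K[w^\lo]|\lesssim_n(\Lambda/K)^{2n}\le N^{-2\delta n}.
\]
This is negligible for large $n$.

\medskip\noindent\emph{Step 2: the remainder.}
Define
\[
m_0(k)=\br{k}^{-\beta},\qquad m_1(k)=(\Lambda+|k|)^{-\beta},\qquad m_2(k)=m_1(k)\min\{\br{k},\Lambda\}^{-\gamma}.
\]
All three have sums $\lesssim1$. We need the convolution bounds
\begin{equation}\label{eq:conv}
m_0*m_1\lesssim m_1,\qquad
\br{\cdot}^{-\beta-1}*m_2\lesssim m_2,\qquad
(\br{\cdot}^{-1}m_1)*\br{\cdot}^{1-\beta}\lesssim(1+|\cdot|/\Lambda)\,m_2 .
\end{equation}
In each case let $l$ be the argument of the first factor and $k-l$ that of the second.

For the first bound, $m_1(k-l)\lesssim m_1(k)$ if $|l|\le(\Lambda+|k|)/2$, and $m_0(l)\lesssim m_1(k)$ otherwise.

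For the second, $m_2(k-l)\lesssim m_2(k)$ if $|l|\le|k|/2$. Consider next $|l|>|k|/2$. If $|k|\ge\Lambda$, then $\br{l}^{-\beta-1}\lesssim m_2(k)$. If $|k|<\Lambda$, these terms sum to $O(\Lambda^{-\beta}\br{k}^{1-\beta})=O(m_2(k))$.

For the third, the terms with $|l|\ge|k|/2$ contribute at most a multiple of
\[
m_1(k)\br{k}^{-\gamma}\sum_l\br{l}^{\gamma-1}\br{k-l}^{1-\beta}\lesssim m_2(k),
\]
since $\beta-\gamma>2$. The other terms contribute $O(\br{k}^{1-\beta}\Lambda^{-\beta}\min\{\br{k},\Lambda\})$, which is $O((1+|k|/\Lambda)m_2(k))$.

We now apply Lemma~\ref{lem:lin}(1) in the norms $\sup_k|\hat r(k)|/m_j(k)$. The nonlinear terms for $V$ equal $-\dv(u^\lo V+u_Vw)$. By \eqref{eq:maj} and the first bound in \eqref{eq:conv}, we get $|\hat V|\lesssim m_1$. The third bound then gives
\[
K^{-1}|\widehat{u_V\cdot\nabla w}|\lesssim\Lambda^{-1}Wm_2 .
\]
Using the second bound for $\dv(u^\lo R)$, we obtain $|\hat R|\lesssim\Lambda^{-1}m_2$. Lemma~\ref{lem:lin}(2) yields
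\[
|Z_K[R]|\lesssim\Lambda^{-1}\sum_k\frac{m_2(k)}{\br{d_k}} .
\]
The terms with $K/2\le|k|\le2K$ sum to $O(\Lambda^{-\gamma}K^{1-\beta}\log K)$. The others sum to $O(K^{-1}\sum m_2)=O(K^{-1}\Lambda^{2-\beta-\gamma})$. Hence, on $\Omega_B$,
\[
|Z_K[R]|\lesssim\Lambda^{-\beta-\gamma}\log N\lesssim K^{-\alpha}N^{-\gamma/2}.
\]

\medskip\noindent\emph{Step 3: geometric optics.}
Fix $w_0^\lo\in\Omega_B$, and let $v$ have arbitrary initial data $\varphi$ with $\|W\varphi\|_2<\infty$. With $\tau=\Im t$, set
\[
U(x,\tau)=u_\flat(x)+i\zeta\tau f(x),\qquad
P(x,\tau,k)=\int_0^\tau k\cdot U(x-2\sigma k,\tau-\sigma)\,d\sigma,\qquad a=e^P .
\]
Then $\partial_\tau a+2k\cdot\nabla a=(k\cdot U)a$. We compare $v$ with
\[
\tilde v(x,t)=\sum_k\hat\varphi(k)\,e^{ik\cdot x-|k|^2t}\,a(x,\Im t,k).
\]
Let $\partial_z$ be the real directional derivative in the $t$-plane along the vector $z$. We take $z=t_K(s)$ on rays and $z=i/K$ on the vertical segment. In both cases $|z|\lesssim K^{-1}$ and $|\Re z|\le K^{-2}$. Direct substitution gives
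\[
E:=\partial_z\tilde v-z(\Delta-u^\lo\cdot\nabla)\tilde v=\sum_k\hat\varphi(k)e^{ik\cdot x}q(x,k),
\]
where
\[
q=e^{-|k|^2t}\Bigl[-(\Re z)\bigl(2ik\cdot\nabla a-ik\cdot Ua\bigr)
+z\bigl(ik\cdot(u^\lo-U)a-\Delta a+u^\lo\cdot\nabla a\bigr)\Bigr].
\]

We bound the Fourier coefficients of $a$ in $x$. We have $|\hat P(l)|\le|\tau||k|\,p(l)$ with $p=|\hat u_\flat|+C|\hat f|$. Since $\tau^2\le2S^2\Re t$,
\[
\sup_k\,(|\tau||k|)^ne^{-|k|^2\Re t}\le(S^2n)^{n/2}.
\]
Expanding $e^P$ in its power series gives, for $j=0,1,2$,
\[
\sum_l\br{l}^j\sup_ke^{-|k|^2\Re t}|\hat a(l)|
\le1+\sum_{n\ge1}\frac{(S^2n)^{n/2}}{n!}\sum_l\br{l}^jp^{*n}(l)
\lesssim1+\sum_l\br{l}^jp(l).
\]
The right side is $O(1)$ for $j\le1$ and $O(N^{(1-\gamma)/2})$ for $j=2$. In particular $\|W\tilde v\|_2\lesssim\|W\varphi\|_2$. Together with \eqref{eq:freeze} for $u^\lo$, these bounds give
\[
\sum_l\sup_k\frac{|\hat q(l,k)|}{W(k)}\lesssim N^{-(1+\gamma)/2}.
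\]
By Young's inequality, $\|E\|_2\lesssim N^{-(1+\gamma)/2}\|W\varphi\|_2$.

The error $r=v-\tilde v$ vanishes at $t=0$. It satisfies $\partial_zr=z\Delta r+H$, with $H=-z\dv(u^\lo r)-E$ and so $\|H\|_2\lesssim\|Wr\|_2+\|E\|_2$. Lemma~\ref{lem:lin}(1) gives $\|Wr\|_2\lesssim N^{-(1+\gamma)/2}\|W\varphi\|_2$. Lemma~\ref{lem:lin}(2) and the Cauchy--Schwarz inequality then give
\[
|Z_K[r]|\lesssim K^{1/2}N^{-(1+\gamma)/2}\|W\varphi\|_2 .
\]
Thus $Z_K[r]=\sum_k\eta_k\hat\varphi(k)$, where $\sum|\eta_k/W(k)|^2\lesssim KN^{-1-\gamma}$ and the $\eta_k$ depend on $w_0$ only through $w_0^\lo$. Now take $\varphi=w_0^\hi$. By independence,
\[
\E\bigl(|Z_K[r]|^2\bigm|w_0^\lo\bigr)=\sum_{|k|>\Lambda}c_k|\eta_k|^2
\lesssim\Lambda^{-2\alpha}KN^{-1-\gamma}\lesssim K^{-2\alpha}N^{-\gamma/2}.
\]
Since $w_0\in\Omega_B$ implies $w_0^\lo\in\Omega_B$, the same bound holds for $\|Z_K[r]\|_B^2$.

\medskip\noindent\emph{Step 4: the leading term.}
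Let $\lambda=|k|/K$. A change of variables in $P$ shows that $a(0,s/K,k)=A_k(\lambda s)$. Hence $Z_K[\tilde v]=\sum_{|k|>\Lambda}\hat w_0(k)\tilde F_k$, where
\[
\tilde F_k=e^{1-\lambda^2}\int h(s)A_k(\lambda s)e^{-is\omega_k}\,ds .
\]
On $[-S,S]$, the $C^2$ norm of $A_k$ is bounded and that of $A_k(\lambda\,\cdot)$ is $O(e^{C\lambda})$. Two integrations by parts give $|F_k|+|\tilde F_k|\lesssim\br{d_k}^{-2}$.

Suppose that $|d_k|\le K^{1/2}$. Since $\omega_k/\lambda=2d_k-d_k^2/|k|$, the substitution $\sigma=\lambda s$ turns $\tilde F_k$ into the integral defining $F_k$, with $h(\sigma)$ replaced by
\[
\lambda^{-1}e^{1-\lambda^2}h(\sigma/\lambda)\,e^{i\sigma d_k^2/|k|}.
\]
This differs from $h$ by $O(\br{d_k}^2/K)$ in $C^2$. So $|\tilde F_k-F_k|\lesssim K^{-1}$ for these $k$. Altogether,
\[
\sum_{|k|>\Lambda}|\tilde F_k-F_k|^2\lesssim K^{3/2}K^{-2}+\sum_{|d_k|>K^{1/2}}\br{d_k}^{-4}\lesssim K^{-1/2}.
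\]
Both $F_k$ and $\tilde F_k$ depend on $w_0$ only through $w_0^\lo$. Conditioning again, we see that replacing $\tilde F_k$ by $F_k$ costs $O(\Lambda^{-\alpha}K^{-1/4})$ in $\|\cdot\|_B$. This completes the proof of \eqref{eq:unif}.

\medskip\noindent\emph{Step 5: the forcing.}
Let $\xi(\zeta)$ be the difference inside the norm in \eqref{eq:unif}. It is holomorphic in $\zeta$ for each $w_0\in\Omega_B$. Cauchy's formula on $|\zeta|=\Lambda/2$ and Minkowski's inequality give
\[
\|K(\xi(1)-\xi(0))\|_B\lesssim(K/\Lambda)K^{-\alpha}\le N^{2\delta}K^{-\alpha}.
\]
In $C^2[-S,S]$ we have
\[
K(e^{iJ/|k|}-1)-iJ=O\bigl(K|k|^{-2}+|d_k|/|k|\bigr)=O\bigl(N^{2\delta}\br{d_k}/|k|\bigr).
\]
So $K(F_k|_{\zeta=1}-F_k|_{\zeta=0})$ differs from the $k$th coefficient of $i\cZ_K[hJe^{I_\flat}]$ by $O(N^{2\delta}|k|^{-1}\br{d_k}^{-1})$. The corresponding Gaussian sum has norm $O(N^{2\delta}\Lambda^{-\alpha-1/2})$. This proves \eqref{eq:as2}.

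By \eqref{eq:as2} and \eqref{eq:size}, $\|Z_K[w^1-w^0]\|_B\lesssim K^{-1/2-\alpha}$. Combining this with \eqref{eq:unif} at $\zeta=0$ gives \eqref{eq:as1}.
\end{proof}

\section*{Appendix D}

We now average over $K$. Fix a nonnegative $\chi\in C_c^\infty(1,1+\delta)$ with $\int\chi=1$. Put $\chi_N(K)=\chi(\log K/\log N)$ for $K>0$ and $\chi_N(K)=0$ otherwise, so that $\int\chi_N(K)\,dK/K=\log N$. For $\ell\ge0$, let $p=2$ if $\ell=0$ and $p=3/2$ if $\ell>0$. For functions $Z,Z'$ of $K$, define
\[
\cM_N^\ell(Z,Z')=\frac1{\log N}\int\chi_N(K)\,K^{2\alpha-p}e^{-iK\ell}\,Z_K\overline{Z'_K}\,dK .
\]
For amplitudes $b_1,b_2$, let $G(\theta)=\int b_1(s+\ell/2,\theta)\overline{b_2(s,\theta)}\,ds$ and
\[
\cC_0(b_1,b_2)=\pi c_*\int_{|\theta|=1}G(\theta)\,d\theta,\qquad
\cC_\ell(b_1,b_2)=\pi c_*\sqrt{\frac{2\pi}{\ell}}\,e^{-i\pi/4}\sum_{y\in L\Z^2,\ |y|=\ell}G(y/\ell)\quad(\ell>0).
\]
The last sum runs over the closed geodesics of length $\ell$ through the node.

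\begin{lemma}\label{lem:corr}
For deterministic amplitudes $b_1,b_2$,
\[
\E\bigl|\cM_N^\ell(\cZ[b_1],\cZ[b_2])-\cC_\ell(b_1,b_2)\bigr|^2\lesssim\frac1{\log N}.
\]
\end{lemma}

\begin{proof}
\emph{The variance.}
Write $\hat w_0(k)=c_k^{1/2}\xi_k$, where the $\xi_k$ are standard complex Gaussians, independent except that $\xi_{-k}=\bar\xi_k$. The average is a quadratic form $\sum M_{kl}\xi_k\bar\xi_l$. By Wick's formula its variance is at most $2\sum|M_{kl}|^2$. By \eqref{eq:size},
\[
\sum_{k,l}|M_{kl}|^2\lesssim\frac1{\log^2N}\iint_{[N,N^{1+\delta}]^2}(KK')^{-p}
\Bigl(\sum_{n\ge1}n\br{n-K}^{-3/2}\br{n-K'}^{-3/2}\Bigr)^2dK\,dK'.
\]
We have $n\le(KK'\br{n-K}\br{n-K'})^{1/2}$. The inner sum is therefore $O((KK')^{1/2}\br{K-K'}^{-3/4})$. By Young's inequality, the variance is at most a multiple of
\[
\frac1{\log^2N}\int_N^{N^{1+\delta}}K^{2-2p}\,dK\lesssim\frac1{\log N}.
\]

\medskip\noindent\emph{The mean.}
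With $\theta=k/|k|$, the mean is
\[
\frac1{\log N}\sum_{|k|>\Lambda}\int c_k\chi_N(K)K^{2\alpha-p}\,e^{-iK\ell}\,
\hat b_1(2d_k,\theta)\overline{\hat b_2(2d_k,\theta)}\,dK .
\]
We replace $c_k\chi_N(K)K^{2\alpha-p}$ by $c\chi_N(|k|)|k|^{-p}$. The remaining factor is $O(\br{d_k}^{-4})$. If $|d_k|\le|k|/2$, the replacement error is $O(|k|^{-p-1}\br{d_k})$, and it vanishes unless $|k|\ge N/2$. If $|d_k|>|k|/2$, then $|d_k|\gtrsim|k|+|K|$ and both weights are $O(N^{\gamma/25-p})$. The total error is $O(N^{-1/2})$. Plancherel's theorem in $K$ turns the mean into
\begin{equation}\label{eq:lattice}
\frac{\pi c}{\log N}\sum_{k\in\Gamma}\chi_N(|k|)\,|k|^{-p}e^{-i|k|\ell}\,G(k/|k|)+O(N^{-1/2}).
\end{equation}
The function $G$ is Lipschitz. If $\ell=0$, comparing the sum with an integral gives $\cC_0+O(N^{-1/2})$.

Let $\ell>0$. We mollify $G$ at scale $N^{-2/3}$. This does not increase its Lipschitz constant. It changes \eqref{eq:lattice} by $O(N^{-2/3}N^{(1+\delta)/2})=O(N^{-1/8})$, and $\cC_\ell$ by less. By Poisson summation, the main term of \eqref{eq:lattice} equals
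\[
\frac{\pi c_*}{\log N}\sum_{y\in L\Z^2}\int_{\R^2}\chi_N(|k|)\,|k|^{-3/2}e^{i(k\cdot y-|k|\ell)}\,G(k/|k|)\,dk .
\]
If $|y|\ne\ell$, the gradient of the phase has modulus at least $||y|-\ell|\gtrsim\br{y}$. Each integration by parts gains a factor $N^{-1/3}\br{y}^{-1}$. These terms therefore sum to $O(N^{-1})$.

If $|y|=\ell$, use polar coordinates $(r,\vartheta)$ with $\vartheta$ measured from $y$. We have
\[
\int e^{ir\ell(\cos\vartheta-1)}G\,d\vartheta
=\sqrt{\frac{2\pi}{r\ell}}\Bigl(e^{-i\pi/4}G(y/\ell)+e^{i\pi/4}e^{-2ir\ell}G(-y/\ell)\Bigr)+O\Bigl(\frac{\log r}r\Bigr).
\]
Only the Lipschitz norm of $G$ enters the error. Indeed, for $G=1$ and $G=\cos\vartheta$ this is ordinary stationary phase. After subtracting a combination of these, $G$ vanishes at $\vartheta=0$ and $\vartheta=\pi$. Then the $r^{-1/2}$-neighborhoods of these points contribute $O(r^{-1})$, and one integration by parts bounds the rest by $O(r^{-1}\log r)$.

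We integrate this expansion against $\chi_N(r)r^{-1/2}\,dr$. The first term gives the summand of $\cC_\ell$. The second is $O(N^{-1})$ after integration by parts in $r$, and the error contributes $O(N^{-1/2}\log N)$. So the mean is $\cC_\ell+O(N^{-1/8})$.
\end{proof}

We now display the test function by writing $Z[r;h]$ for $K\mapsto Z_K[r]$.

\begin{proposition}\label{prop:limits}
Fix $\nu$, $g$, $\ell\ge0$, test functions $h,h'$ and a smooth deterministic amplitude $b$. For $\mu$-almost every $w_0$, as $N\to\infty$ along the sequence $N=e^{j^2}$,
\begin{align}
\cM_N^\ell\bigl(Z[w^1;h],Z[w^1;h']\bigr)&\to\cC_\ell(he^I,h'e^I),\label{eq:lim1}\\
\cM_N^0\bigl(KZ[w^1-w^0;h],\cZ[b]\bigr)&\to i\,\cC_0(hJe^I,b).\label{eq:lim2}
\end{align}
\end{proposition}

\begin{proof}
Replace each filtered solution by the Gaussian sum of Proposition~\ref{prop:asym}. We bound the resulting error in $L^1(\Omega_B,\mu)$ by \eqref{eq:size} and the Cauchy--Schwarz inequality. For \eqref{eq:lim1} it is at most a multiple of
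\[
\frac1{\log N}\int\chi_N(K)\,K^{2\alpha-3/2}\,K^{1/2-\alpha}\,K^{-\alpha}N^{-\gamma/4}\,dK=N^{-\gamma/4}.
\]
For \eqref{eq:lim2} the same calculation, with $p=2$, gives $N^{-1/4}$.

The amplitudes depend on $w_0$ only through $w_0^\lo$, so Lemma~\ref{lem:corr} applies conditionally on $w_0^\lo\in\Omega_B$. Both $1/\log N$ and $N^{-\gamma/4}$ are summable along the sequence. Also $I_\flat\to I$ locally uniformly. Markov's inequality and the Borel--Cantelli lemma give both limits almost surely on $\Omega_B$. Taking the union over integers $B$ finishes the proof.
\end{proof}

\section*{Appendix E}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following fact twice.
\begin{quote}
$(*)$ If $F$ is a continuous, periodic, divergence-free field of mean zero, and $\theta\cdot F(r\theta)=0$ for all $r$ and all unit vectors $\theta$, then $F=0$.
\end{quote}
To see this, take $\theta$ of irrational slope. Its line is dense in the torus, so $\theta\cdot F\equiv0$. Thus $\hat F(k)$ is orthogonal to both $\theta$ and $k$, which are independent for $k\ne0$.

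\medskip\noindent\emph{The set $\cE$.}
For $y\in L\Z^2\setminus\{0\}$, let $\kappa_y=\int_0^1y\cdot u_0(\sigma y)\,d\sigma$ be the circulation along the closed geodesic $y$. Consider the conditions
\begin{equation}\label{eq:generic}
w_0(0)\ne0,\qquad y\cdot u_0(0)\ne0\ \text{ for all such }y,\qquad
\kappa_y\ne\kappa_{y'}\ \text{ if }|y|=|y'|,\ y\ne y'.
\end{equation}
They hold almost surely, because each excludes the vanishing of a Gaussian variable of positive variance. For the last condition, note that $\kappa_y=\sum_{k\cdot y=0}y\cdot\hat u_0(k)$ has positive variance, that $\kappa_{-y}=-\kappa_y$, and that nonparallel vectors involve disjoint sets of modes.

Choose a countable set of test functions $h$ which is uniformly dense in $C_c^\infty(-S,S)$ for each integer $S$. Choose a countable set of smooth amplitudes $b$ which is dense in the same sense and invariant under quarter-turns of $\theta$. Let $\cE$ consist of the triples with $w_0\in\bigcup_B\Omega_B$ that satisfy \eqref{eq:generic}, \eqref{eq:lim1} and \eqref{eq:lim2}, for these test functions and all $\ell\in\{|y|:y\in L\Z^2\}$.

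The averages are Borel functions of the triple, since the filters are limits of those of the Galerkin solutions. So $\cE$ is Borel. It is invariant under quarter-turns, and property 1 follows from Proposition~\ref{prop:limits}.

The ``if'' part of property 2 is the symmetry of the equation. For the converse, take two triples in $\cE$ with the same record, and mark the second by primes. By \eqref{eq:known}, for each fixed $\ell$ they give the same left side in \eqref{eq:lim1} for large $N$.

\medskip\noindent\emph{The viscosity.}
Take $\ell=0$. Varying the test functions gives
\[
c_*\int e^{2I(s,\theta)}d\theta=c_*'\int e^{2I'(s,\theta)}d\theta\qquad\text{for all }s .
\]
At $s=0$ this reads $c_*=c_*'$. By \eqref{eq:cnu}, $\nu=\nu'$. In particular the two rescaled tori coincide.

\medskip\noindent\emph{The initial condition.}
Let $\ell>0$ be the length of a lattice vector. If $|y|=\ell$, periodicity gives $I(s+\ell/2,y/\ell)=I(s,y/\ell)+\kappa_y/2$. So \eqref{eq:lim1} shows that the function
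\[
\Phi(s)=\sum_{|y|=\ell}\exp\bigl(\kappa_y/2+2I(s,y/\ell)\bigr)
\]
is the same for both triples. For integers $j$,
\[
\Phi(s+j\ell/2)=\sum_{|y|=\ell}e^{j\kappa_y}\exp\bigl(\kappa_y/2+2I(s,y/\ell)\bigr).
\]
The exponents $\kappa_y$ are distinct and the coefficients are positive. Geometric sequences with distinct ratios are linearly independent. Hence there is a permutation $y\mapsto y'$ of the lattice vectors of length $\ell$ such that $\kappa_y=\kappa'_{y'}$ and $I(\cdot,y/\ell)=I'(\cdot,y'/\ell)$. Differentiating, we obtain
\begin{equation}\label{eq:match}
y\cdot u_0(ry)=y'\cdot u_0'(ry')\qquad\text{for all }r\in\R .
\end{equation}

It remains to identify these permutations. Take $\ell=L$ and $r=0$. Then \eqref{eq:match} says that the components of $u_0(0)$ and $u_0'(0)$ agree up to order and signs. So $u_0'(0)=Qu_0(0)$ for an orthogonal symmetry $Q$ of the square lattice. For any $y$, equation \eqref{eq:match} at $r=0$ now gives
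\[
(y-Q^{-1}y')\cdot u_0(0)=0 .
\]
By \eqref{eq:generic}, $y'=Qy$.

The field $F(x)=u_0(x)-Q^{-1}u_0'(Qx)$ therefore satisfies $\theta\cdot F(r\theta)=0$ for all lattice directions $\theta$, and by continuity for all directions. By $(*)$, $F=0$. Taking the curl gives $w_0=(\det Q)\,w_0'\circ Q$. Since $w_0(0)=w_0'(0)\ne0$ by \eqref{eq:known} and \eqref{eq:generic}, we have $\det Q=1$. Thus $Q$ is a quarter-turn.

\medskip\noindent\emph{The forcing.}
Replace the second triple by $(\nu,g'\circ Q,w_0'\circ Q)$. It lies in $\cE$ and has the same record. The two triples now share $\nu$ and $w_0$. Hence they share the unforced solution $w^0$, the sums $\cZ[b]$ and the function $I$. They therefore give the same left side in \eqref{eq:lim2}.

Varying $h$ and $b$ yields $Je^I=J'e^I$, so $J=J'$. By \eqref{eq:IJ}, $\partial_s^2J(s,\theta)=\theta\cdot f(-2s\theta)$. Applying $(*)$ to $f-f'$ shows that the two forcings agree. In terms of the original triples, $g=g'\circ Q$.
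\end{proof}

\section*{Appendix F}

We return to the original coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
Let $x_0,x_1\in X$ satisfy $2(x_1-x_0)\notin\Z^2$. The images of $x_1$ under the four quarter-turns about $x_0$ are then distinct. Almost surely, $w_0$ takes four distinct values at these points. Let $\cE_1$ be the subset of $\cE$ on which it does.

Suppose that two triples in $\cE_1$ have the same record on $X$, and let $Q$ be given by Theorem~\ref{thm:main}. By \eqref{eq:known} at $x_1$,
\[
w_0'(x_1)=w_0(x_1)=w_0'(Qx_1).
\]
Hence $Q$ is the identity, and the record map is injective on $\cE_1$. An injective Borel map from a Borel subset of a Polish space to a Polish space has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2). Let $\mathcal D$ be this inverse, extended by a constant.

If $X$ is not asymmetric, the half-turn $Q$ about one node fixes every node. It preserves $\mu$, and $w_0\circ Q\ne w_0$ almost surely. When $g=0$ these two initial conditions have the same record, so $\mathcal D$ cannot exist.
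\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The eigenvalues of $-\Delta$ on $\T^2$ have unbounded multiplicity. So there are arbitrarily large eigenvalues $\lambda$ with a real eigenfunction $\phi\ne0$ vanishing on $X$. Take $\lambda$ so large that all the corresponding modes have positive variance.

In the linear equation, adding $\phi$ to $w_0$ or to $g$ changes the solution by a time-dependent multiple of $\phi$. The record is unchanged. Translation by $\phi$ preserves $\mu$-null sets, so every set of full measure contains a pair $w_0$, $w_0+\phi$. This proves part 1.

For part 2, the nonlinear term vanishes on eigenfunctions of $\Delta$. Hence $e^{-\nu\lambda t}\phi$ solves \eqref{eq:ns} with $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The maximum principle gives $\|w(t)\|_{L^\infty}\le\|w_0\|_{L^\infty}+t\|g\|_{L^\infty}$. The right side is square integrable, since $\alpha>2$. By Theorem~\ref{thm:mesh} and Fubini's theorem, $\G^\dagger_{\nu,g}(w_0)$ is almost surely a Borel function of $Y$. This function belongs to $L^2_\varrho(L^2(0,1);L^2(D'))$, where $\varrho$ is the law of $Y$. The density theorem quoted in Subsection~\ref{sec:no} provides $\G$.

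A ReLU neural operator is globally Lipschitz on $L^2$. The interpolants converge uniformly to $Y$ and are bounded by $\|Y\|_{L^\infty}$. The last claim follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
For $\vartheta=(\nu,g)\in\Theta$, let $P_\vartheta$ be the law of the record. Let $d$ be the bounded Lipschitz metric on laws. By continuous dependence and dominated convergence, $\vartheta\mapsto P_\vartheta$ is continuous for $d$, and $\vartheta\mapsto\G^\dagger_\vartheta$ is continuous in $L^2_\mu$. The first map is injective by Theorem~\ref{thm:mesh}. Since $\Theta$ is compact, there is $\eta>0$ such that
\[
d(P_\vartheta,P_{\vartheta'})\le3\eta\quad\Longrightarrow\quad
\|\G^\dagger_\vartheta-\G^\dagger_{\vartheta'}\|_{L^2_\mu}\le\epsilon/2 .
\]
Choose finitely many $\vartheta_i\in\Theta$ whose laws form an $\eta$-net of $\{P_\vartheta\}$. For each, choose a neural operator $\G_i$ within $\epsilon/2$ of $\G^\dagger_{\vartheta_i}$.

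The family $\{P_\vartheta\}$ is compact, and so it is tight by Prokhorov's theorem. Thus one compact set of records carries all but an arbitrarily small mass under every $P_\vartheta$. Interpolation converges uniformly on this set. Partition the set into finitely many pieces of small diameter and apply Chebyshev's inequality to their empirical frequencies. It follows that, for large $n,m$ and small $\epsilon'$, the empirical law $\hat P$ of the interpolated readings satisfies $d(\hat P,P_\vartheta)\le\eta$ with probability at least $1-\epsilon$, for every $\vartheta\in\Theta$.

The rule returns $\G_i$ for an index $i$ minimizing $d(\hat P,P_{\vartheta_i})$. On the event above, $d(P_{\vartheta_i},P_\vartheta)\le3\eta$. Hence $\|\G_i-\G^\dagger_\vartheta\|_{L^2_\mu}\le\epsilon$.
\end{proof}

\end{document}
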